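# How Many Filter Taps Can a Deep GCN Use? Generalization Error Saturates at $P\sqrt L$

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks (GCNs) with Lipschitz frequency responses satisfy generalization bounds that depend on neither the number of nodes nor the filter length. The generalization error therefore reaches a plateau as the filters get longer. We determine where this plateau begins and how high it is. Consider $L$ layers of non-amplifying, $P$-Lipschitz filters and $N$ samples. For any fixed number $C\ge2$ of channels, the worst-case error grows until the filters have order $P\sqrt L$ taps. It then equals $\min\{1,\sqrt P\,L^{3/4}/\sqrt N\}$ up to constants. The lower bound holds for ReLU networks on connected regular graphs. Up to a factor $L^{o(1)}$, it also holds for the squared loss and, in margin classification, for every learning algorithm. With one channel, the plateau instead begins at $P$ taps and has height $\sqrt{PL/N}$, up to logarithmic factors.

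## 1 Introduction

A GCN alternates polynomial graph filters with nonlinearities (Defferrard et al., 2016). Stability and transferability results commonly assume that the frequency responses of the filters are bounded by one and are Lipschitz (Gama et al., 2020; Ruiz et al., 2020). The paper *A Spectral Characterization of Generalization in GCN*, cited below as [SCG], shows that these assumptions also control generalization. Its bound for Lipschitz responses involves neither the number of nodes $n_x$ nor the number of taps $n_f$. Its one-layer experiments likewise show an error that is nearly flat in $n_f$.

This suggests a question: **at what filter length does the generalization error of a deep GCN stop growing?** A response of slope $P$ can swing between $0$ and $1$ about $P$ times. One might therefore expect $P$ useful taps per layer, and a sample complexity of order $PL$. We show that this is essentially right for one channel and wrong for two. With two channels, depth increases the number of useful taps *in each layer*.

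**Paper contributions.**

**(i).** For fixed $C\ge2$, we prove that the error saturates at $n_f\asymp P\sqrt L$. Beyond that point, uniform convergence to a small accuracy $\varepsilon$ takes $\Theta(PL^{3/2}/\varepsilon^2)$ samples, with no logarithmic factors.

**(ii).** We show that the exponent $3/2$ does not come from an unusual loss or from uniform convergence. Two-channel ReLU GCNs shatter $PL^{3/2-o(1)}$ signals at margin $L^{-o(1)}$.

**(iii).** For $C=1$, we prove upper and lower bounds of order $\sqrt{L\min\{n_f,P\}/N}$, up to logarithmic factors.

We formulate the problem and review earlier work in §2, state the results in §3, and conclude in §4. The appendix contains the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Frobenius norm for signals and the operator norm for linear maps. A contraction is a linear map of norm at most one. The relations $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. The $\varepsilon$-covering number of a set $\mathcal A$ in a metric $d$ is $\mathcal N(\mathcal A,d,\varepsilon)$, where the centers need not lie in $\mathcal A$.

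## 2 Problem Formulation

**Graph convolutional networks.** Let $S$ be a symmetric graph operator with orthonormal eigenpairs $(\lambda_i,v_i)$. A signal with $C$ channels is a matrix $X\in\mathbb R^{n_x\times C}$. A filter bank with $n_f$ taps has the frequency response
$$H(\lambda)=\sum_{k=1}^{n_f}h_k\lambda^k,\qquad h_k\in\mathbb R^{C\times C}.$$
It acts on signals by
$$\phi(H,X)=\sum_k S^kXh_k^\top=\sum_i v_iv_i^\top XH(\lambda_i)^\top. \tag{1}$$
The last expression also defines $\phi$ for responses that are not polynomials. For $\mathbf H=(H_1,\dots,H_L)$, the network is
$$X_0=\mathbf x,\qquad X_l=\sigma_l(\phi(H_l,X_{l-1})),\qquad \Phi(\mathbf H,\mathbf x)=X_L.$$

**Statistical learning problem.** Given $N$ independent samples $(\mathbf x_i,\mathbf y_i)$ from a distribution $\mu$, the generalization error is
$$\mathrm{GE}(\mathbf H)=\Big|\mathbb E_\mu\,\ell(\mathbf y,\Phi(\mathbf H,\mathbf x))-\frac1N\sum_{i}\ell(\mathbf y_i,\Phi(\mathbf H,\mathbf x_i))\Big|.$$
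We study its supremum over $\mathbf H$, which is also the quantity controlled by the proofs in [SCG].

**Existing approaches.**

- *Spectral covering.* [SCG] states a bound of order $\sqrt{Ln_x/N}$, up to logarithms. For one channel and $P$-Lipschitz responses, it states the dimension-free bound $P^{2/3}L^{1/6}N^{-1/6}$.
- *Coefficient norms.* Garg et al. (2020) and Liao et al. (2021) treat message-passing networks through their weight norms. Martirosyan et al. (2026) treat deep polynomial filters in the transductive setting. Their bounds depend on the polynomial basis and on products of coefficient norms.
- *Layerwise covering.* Bartlett et al. (2017) cover each layer separately and add the errors.
- *Random compression.* Daniely & Granot (2019) replace layers by unbiased random approximations. Shamir (2026) does so for Lipschitz activations under Frobenius and operator norm constraints. He charges the variance of each layer to the signal energy lost in that layer.

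**Limitations of prior approaches.** Under the assumptions of §3.1, cover each layer at scale $\varepsilon/L$ using Lemma 1, and apply chaining. For fixed $C$, this standard argument gives an expected error of order at most
$$\min\Big\{\sqrt{Ln_f\ln(2L)/N},\ L\sqrt{P/N}\Big\}. \tag{2}$$
The two terms cross near $n_f=PL$, while the heuristic of §1 suggests $n_f=P$. We know of no earlier lower bound that locates the transition.

## 3 Main Result

We give the assumptions in §3.1 and the saturation theorem in §3.2. In §3.3 we treat standard losses and the case of one channel.

### 3.1 Standing Assumptions

**Assumption 1.** *We have $\|S\|\le1$ and $\|\mathbf x\|\le1$. Each $\sigma_l$ is 1-Lipschitz and fixes $0$. On the unit ball, $\ell(\mathbf y,\cdot)$ is 1-Lipschitz and takes values in $[0,1]$.*

The squared loss $\frac14\|\mathbf y-\hat{\mathbf y}\|^2$ with $\|\mathbf y\|\le1$ is an example.

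**Assumption 2.** *Let $P\ge1$. Each $H_l$ ranges over the set $\mathcal H$ of responses with $n_f$ taps that satisfy*
$$\|H(\lambda)\|\le1,\qquad \|H(\lambda)-H(\lambda')\|\le P|\lambda-\lambda'|\qquad\text{for }\lambda,\lambda'\in[-1,1].$$

**Definition 1.** *The worst-case generalization error is*
$$\mathcal G_C=\sup\ \mathbb E\sup_{\mathbf H\in\mathcal H^L}\mathrm{GE}(\mathbf H).$$
*The outer supremum is over all $n_x$, $S$, $(\sigma_l)$, $\ell$ and $\mu$ that satisfy Assumption 1.*

Thus $\mathcal G_C$ is the best possible dimension-free bound in terms of $C,L,n_f,P,N$. All our lower bounds use ReLU activations and the degree-normalized adjacency matrix of a connected, simple, regular graph. Throughout, $c_0$ is a sufficiently large absolute constant, and
$$\bar P=\min\{P,n_f\},\qquad n_{\rm eff}=n_f\ln\big(1+\bar P\sqrt L/n_f\big).$$

### 3.2 The Saturation Length of Deep GCNs

**Theorem 1.** *For all values of the parameters,*
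$$\mathcal G_C\lesssim C\sqrt{Ln_{\rm eff}/N}. \tag{3}$$
*Suppose that $C\ge2$, that $L,P\ge c_0$, and that $n_f\ge c_0\ln L$. Then*
$$\mathcal G_C\gtrsim\min\Big\{1,\sqrt{L\min\{n_f,P\sqrt L\}/N}\Big\}, \tag{4}$$
*and this holds already for a loss that is convex and 1-smooth in the prediction.*

Since $n_{\rm eff}\le n_f\ln(1+P\sqrt L/n_f)\le P\sqrt L$ and $\mathcal G_C\le1$, our question has the following answer.

**Corollary 1.** *Under the conditions for (4), the following statements hold with constants depending only on $C$. If $n_f\ge P\sqrt L$, then*
$$\mathcal G_C\asymp\min\big\{1,\sqrt P\,L^{3/4}/\sqrt N\big\}.$$
*If $n_f=tP\sqrt L$ with $t\le1$, and $N\ge PL^{3/2}$, then*
$$\sqrt t\ \lesssim\ \frac{\mathcal G_C}{\sqrt P\,L^{3/4}/\sqrt N}\ \lesssim\ \sqrt{t\ln(1+1/t)}.$$

**Remarks.** By McDiarmid's inequality, (3) bounds $\sup\mathrm{GE}$ with probability $1-\delta$ after adding $\sqrt{\ln(1/\delta)/(2N)}$. Our upper bounds use only the spectral theorem for $S$. They therefore also hold for graphon operators, for layer-dependent operators, and with 1-Lipschitz pooling maps that fix $0$.

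**Proof outline.** For (3), we round each response without bias. The errors of different layers then add in squares, so precision $L^{-1/2}$ suffices. At this precision, a $P$-Lipschitz response carries about $P\sqrt L$ bits.

The main task is to show that all these bits can reach the output. A signal of unit energy can release $L$ pulses of amplitude $L^{-1/2}$. A filter of slope $P$ can modulate such pulses independently at about $P\sqrt L$ frequencies. We construct a graph on which the ReLU moves each pulse into another frequency band. In that band, a rotation of the two channels acts as a lossless delay line. It carries each pulse away before the next one arrives, so the output records all of them.

### 3.3 Standard Losses and a Single Channel

The loss in (4) is designed to detect the recorded pulses. The next theorem lets the network decode them itself, using a locally decodable code.

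**Theorem 2.** *Assume the conditions for (4), and put $\rho=\exp(-c\sqrt{\ln L\ln\ln L})$ for a suitable absolute constant $c$. There are a graph, a level $\tau\ge\rho$, and inputs $\mathbf x_1,\dots,\mathbf x_d$ with*
$$d\ge\rho\,L\min\{n_f,P\sqrt L\}$$
*such that, for every $b\in\{0,1\}^d$, some ReLU network $\mathbf H\in\mathcal H^L$ satisfies*
$$\|\Phi(\mathbf H,\mathbf x_i)\|\le\tau\ \text{ if }b_i=0,\qquad \|\Phi(\mathbf H,\mathbf x_i)\|\ge3\tau\ \text{ if }b_i=1. \tag{5}$$
*Consequently:*

*(a) For the squared loss, some distribution has $\mathbb E\sup\mathrm{GE}\gtrsim\rho^2\min\{1,\sqrt{d/N}\}$.*

*(b) For every learning algorithm, there is a distribution with labels $y\in\{\pm1\}$ on which its expected misclassification rate exceeds the best margin error*
$$\inf_{\mathbf H}\ \mathbb P\big[y(\|\Phi(\mathbf H,\mathbf x)\|-2\tau)<\tau\big]$$
*by at least a constant times $\min\{1,\sqrt{d/N}\}$.*

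The construction needs two channels. A scalar response preserves energy only at the values $\pm1$, and this permits much coarser rounding.

**Theorem 3.** *For one channel,*
$$\mathcal G_1\lesssim\ln^{3/2}(2L)\sqrt{L\bar P/N}.$$
*If $L\ge c_0$ and $\bar P\ge c_0\ln^2L$, then, already for the squared loss,*
$$\mathcal G_1\gtrsim(\ln L)^{-7/2}\min\big\{1,\sqrt{L\bar P/N}\big\}.$$

**Comparison with state-of-the-art bounds.** Table 1 lists the sample sizes that give uniform accuracy $\varepsilon$ when $n_x$ and $n_f$ are unrestricted.

Table 1: Sample complexity of GCNs with $P$-Lipschitz responses. Tildes hide powers of $\ln L$.

| Channels | Work | Samples | Matching lower bound |
|---|---|---|---|
| $C=1$ | [SCG], Corollary 3 | $O(P^4L/\varepsilon^6)$ | No |
| Fixed $C$ | Layerwise covering, Eq. (2) | $O(PL^2/\varepsilon^2)$ | No |
| $C=1$ | **Theorem 3** | $\tilde O(PL/\varepsilon^2)$ | Up to logarithms |
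| Fixed $C\ge2$ | **Theorem 1** | $O(PL^{3/2}/\varepsilon^2)$ | Up to constants |

**Limitations.** (i) We assume bounded inputs, whereas [SCG] allows sub-Gaussian inputs. (ii) The lower bounds use specially constructed graphs and have large constants. A particular graph may saturate earlier. (iii) Below saturation, (3) and (4) can differ by a factor $O(\sqrt{\ln L})$. We also do not determine the optimal dependence on $C$.

## 4 Conclusions

Spectral regularity caps the number of taps that affect generalization. With two or more channels the cap is $P\sqrt L$, so the sample complexity grows as $L^{3/2}$ even though no layer amplifies the signal. With one channel, the cap is $P$ and the growth is linear, up to logarithms. It remains open whether the factor $L^{o(1)}$ in Theorem 2 is necessary.

## A Appendix

Write $\|H\|_\infty=\sup_{|\lambda|\le1}\|H(\lambda)\|$. By (1), we have $\|\phi(H,X)\|\le\|H\|_\infty\|X\|$. Hence, if two networks have contractive responses that differ by at most $\eta$ on the spectrum of $S$, their outputs differ by at most $L\eta$.

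### A.1 Proof of the upper bound in Theorem 1

Let $\mathcal N(\varepsilon)$ be the supremum, over empirical measures $\nu$ on inputs, of the $L^2(\nu)$ covering number of $\{\Phi(\mathbf H,\cdot)\}$. The outputs of the centers may be projected onto the unit ball, where the loss is 1-Lipschitz. Symmetrization and Dudley's entropy bound then give
$$\mathbb E\sup\mathrm{GE}\lesssim N^{-1/2}\int_0^1\sqrt{\ln(2\mathcal N(\varepsilon))}\,d\varepsilon. \tag{6}$$

We first cover one layer, following Kolmogorov & Tikhomirov (1959).

**Lemma 1.** *There is an absolute constant $c_1\ge2$ such that, for $0<\eta\le1$,*
$$\ln\mathcal N(\mathcal H,\|\cdot\|_\infty,\eta)\le E(\eta):=c_1C^2n_f\ln\big(1+\bar P/(n_f\eta)\big).$$
*Moreover, $E(\eta)\ge1$, and $E(\eta/a)\le aE(\eta)$ for $a\ge1$.*

*Proof.* An $\eta$-separated subset of a ball of radius $R$ in a $k$-dimensional normed space has at most $(1+2R/\eta)^k$ points. Taking $k=C^2n_f$ proves the bound when $P\ge n_f$.

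Let $P<n_f$, and put $s=\eta/4$. Choose a grid in $[-1,1]$ with mesh at most $s/P$ and at most $4P/s$ points. Round the values of $H$ on this grid to a maximal $s$-separated set of contractions. The first rounded value has at most $(1+2/s)^{C^2}$ possibilities. Each later one lies within $3s$ of its predecessor, so it has at most $7^{C^2}$ possibilities. Responses with the same rounded values differ by at most $4s$. The entropy is therefore $O(C^2P/\eta)$.

This proves the bound for $\eta\ge P/n_f$. For smaller $\eta$, first cover at scale $P/n_f$, at entropy cost $O(C^2n_f)$. Then apply the volume bound inside each ball. The final two assertions follow from the concavity of $\ln(1+x)$. ∎

The next lemma adapts the error accounting of Shamir (2026) to frequency responses.

**Lemma 2.** *Let $H_1,\dots,H_L$ be contractive responses. Let $\tilde H_l$ be independent random responses with $\mathbb E\tilde H_l(\lambda)=H_l(\lambda)$. For $\|\mathbf x\|\le1$, put $\mathcal E=\mathbb E\|\Phi(\tilde{\mathbf H},\mathbf x)-\Phi(\mathbf H,\mathbf x)\|^2$.*

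*(a) If $\mathbb E\|\tilde H_l-H_l\|_\infty^2\le v\le1/L$ for all $l$, then $\mathcal E\le2Lv$.*

*(b) If $C=1$ and $\operatorname{Var}\tilde H_l(\lambda)\le v\,(1-\mathbb E[\tilde H_l(\lambda)^2])$ for all $l$ and $\lambda$, then $\mathcal E\le v$.*

*Proof.* Let $\tilde X_l$ be the states of the random network. The difference of the pre-activations in layer $l$ is
$$\phi(H_l,\tilde X_{l-1}-X_{l-1})+\phi(\tilde H_l-H_l,\tilde X_{l-1}).$$
The second term has mean zero given the earlier layers. Let $V_l$ be its mean squared norm. Since $\sigma_l$ is 1-Lipschitz,
$$\mathbb E\|\tilde X_l-X_l\|^2\le\mathbb E\|\tilde X_{l-1}-X_{l-1}\|^2+V_l.$$
Thus $\mathcal E\le\sum_lV_l$.

In case (a), the same orthogonality gives $\mathbb E\|\tilde X_l\|^2\le(1+v)^l$. Hence $\sum_l V_l\le(1+v)^L-1\le2Lv$.

In case (b), expansion in the eigenbasis gives
$$V_l\le v\big(\mathbb E\|\tilde X_{l-1}\|^2-\mathbb E\|\phi(\tilde H_l,\tilde X_{l-1})\|^2\big)\le v\big(\mathbb E\|\tilde X_{l-1}\|^2-\mathbb E\|\tilde X_l\|^2\big).$$
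The sum telescopes. ∎

**Proof of (3).** We remove the bias of a net with the random-level estimator of Rhee & Glynn (2015). Put $\eta=\varepsilon/(12\sqrt L)$ and $E=E(\eta)$. For each $k\ge0$, fix a $2^{-k}\eta$-net of $\mathcal H$ with at most $\exp(2^kE)$ elements. For $H\in\mathcal H$, let $H^{(k)}$ be a nearest element of the $k$th net. Draw a level $k\ge1$ with probability $2\cdot3^{-k}$, and set
$$\tilde H=H^{(0)}+\tfrac12\,3^k\big(H^{(k)}-H^{(k-1)}\big).$$
Then $\mathbb E\tilde H=H$ by telescoping, and
$$\mathbb E\|\tilde H-H^{(0)}\|_\infty^2\le\sum_{k\ge1}\tfrac12\,3^k\,(3\eta2^{-k})^2=\tfrac{27}2\eta^2.$$
The triangle inequality gives $\mathbb E\|\tilde H-H\|_\infty^2\le22\eta^2$.

Assign the cost $4\cdot2^kE$ to the description $(k,H^{(0)},H^{(k-1)},H^{(k)})$. Its expected cost is $16E$. There are at most $\exp(3\cdot2^kE)$ descriptions at level $k$, so the sum of $\exp(-\text{cost})$ over all descriptions is at most one. It follows that at most $\exp(48LE)$ sequences of $L$ descriptions have total cost at most $48LE$.

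Round the layers independently. By Lemma 2(a), the mean squared $L^2(\nu)$ error is at most $44L\eta^2\le\varepsilon^2/3$. By Markov's inequality, some outcome has both error at most $\varepsilon$ and total cost at most $48LE$. Therefore
$$\ln\mathcal N(\varepsilon)\le48LE(\eta)\lesssim C^2Ln_{\rm eff}/\varepsilon. \tag{7}$$
Substitution into (6) proves (3). ∎

### A.2 Two tools for the lower bounds

**Lemma 3.** *Consider $d\ge2$ labelled examples, numbers $r_1,\dots,r_d$, and $\Gamma>0$. Suppose that, for every $b\in\{0,1\}^d$, some network has loss at most $r_i$ on example $i$ when $b_i=0$, and at least $r_i+\Gamma$ when $b_i=1$. Under the uniform distribution on these examples,*
$$\mathbb E\sup\mathrm{GE}\ge\tfrac\Gamma8\min\{1,\sqrt{d/N}\}.$$

*Proof.* Let $Z_i$ be the sample count of example $i$, minus $N/d$. Compare the networks for $b_i=\mathbb 1[Z_i>0]$ and for the complementary pattern. This gives $2\sup\mathrm{GE}\ge\Gamma\sum_i|Z_i|/N$.

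The variance $v$ of $Z_i$ lies in $[N/(2d),N/d]$, and $\mathbb EZ_i^4\le3v^2+v$. Hölder's inequality gives $\mathbb E|Z_i|\ge v/\sqrt{3v+1}$, which proves the claim. ∎

The second tool lets us design filters one band at a time, on weighted graphs. We name the eight bands by the values of $100\lambda$:
$$\{2\},\quad\{4\},\quad[6,7],\quad[8,9],\quad\{10\},\quad\{11\},\quad[40,42],\quad\{100\}.$$
For an integer $M\ge1$, put $R=700M$ and consider the Chebyshev nodes $2\cos((2i-1)\pi/(2R))$, $i\in[R]$. Their gaps are smaller than $1/(100M)$. We can therefore choose $M$ consecutive nodes $\omega_1,\dots,\omega_M$ in $[0.06,0.07]$.

An *ideal layer with spread $s$* is a contractive response of the following form.

- On the band $[6,7]$, it is specified only at the nodes $\omega_j$. Its values there lie within distance $s$ of a common matrix.
- On the band $[8,9]$, it is either constant or, for $C=2$, the rotation by the angle $\pi(9-100\lambda)$.
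- On each other band, it is constant.

**Lemma 4.** *Suppose $L,P\ge c_0$, $n_f\ge c_0\ln L$, and $2800M\le\min\{n_f,P/s\}$. Let $S$ be symmetric and stochastic. Assume that its eigenvalues lie in the bands, and that those in the band $[6,7]$ are among the $\omega_j$. Fix finitely many ReLU networks on $S$, each consisting of $L$ ideal layers with spread $s$.*

*Then there are a connected simple regular graph and a linear isometry $\iota$ into its signal space with the following property. For each of the given networks $\Psi$, some $\mathbf H\in\mathcal H^L$ satisfies, on this graph,*
$$\|\Phi(\mathbf H,\iota\mathbf x)-\iota\Psi(\mathbf x)\|\le1/L\qquad\text{for all }\|\mathbf x\|\le1.$$

*Proof.* Let $k=\lceil c_2\ln L\rceil$ for a large absolute constant $c_2$. Take $c_0$ large enough that $k\le n_f/2$.

**(I) A polynomial for each band.** For a given ideal layer and each band $i$, we choose a polynomial $G_i$ that is contractive on $[-1,1]$. On a constant band, use that constant.

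For the rotation, use its Taylor polynomial of degree $k$, divided by $1+O(e^{-k})$. The rotation is an entire function of $\lambda$. So the error is $O(e^{-k})$, and the Lipschitz constant is at most $400$.

On the band $[6,7]$, use Hermite–Fejér interpolation at all $R$ nodes, assigning the value at $\omega_1$ to the unused nodes. The interpolant has degree less than $2R$. At every point of $[-2,2]$ it is a convex combination of the data (Fejér, 1916). It is thus contractive and stays within $s$ of the common matrix. Bernstein's inequality on $[-2,2]$ bounds its derivative on $[-1,1]$ by $2Rs\le P/2$.

**(II) Joining the bands.** Let $\psi_i$ be the $400$-Lipschitz trapezoid that equals one within distance $1/400$ of band $i$ and vanishes beyond distance $1/200$. Then $\sum_i\psi_i\le1$.

Define the Bernstein polynomial $\varphi_i(\lambda)=\mathbb E\psi_i(\bar Z)$, where $\bar Z$ is the average of $k$ independent signs with mean $\lambda$. On $[-1,1]$, these polynomials are nonnegative, are $400$-Lipschitz, and have sum at most one. Put $\zeta=2\exp(-k/320000)$. By Hoeffding's inequality, $\varphi_i\ge1-\zeta$ on band $i$, and $\sum_i\varphi_i(0)\le\zeta$. Set
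$$G=\sum_i\varphi_iG_i,\qquad H=\frac{G-G(0)}{1+\zeta}.$$
Then $H(0)=0$ and $\|H\|_\infty\le1$. The degree of $H$ is at most $\max\{2R,k\}+k\le n_f$. Its Lipschitz constant is at most $\max\{P/2,400\}+3200\le P$. Thus $H\in\mathcal H$.

On band $i$ we have $\|H-G_i\|\le4\zeta$. For large $c_2$, replacing every layer in this way changes the output by at most $1/(2L)$.

**(III) A simple graph.** Matrices with positive rational entries are dense among symmetric stochastic matrices. Only finitely many polynomials are involved. We may therefore replace $S$ by such a matrix while changing all outputs by at most $1/(2L)$.

Write the new matrix as $W/\Delta$, where $W$ has positive even integer entries. Replace each vertex $u$ by $\{u\}\times\mathbb Z_{\Delta+1}$. Join $(u,a)$ to $(u',a')$ when $a-a'\in\{\pm1,\dots,\pm W_{uu'}/2\}$. This graph is simple, connected and $\Delta$-regular.

The isometry $\iota\mathbf x(u,a)=\mathbf x(u)/\sqrt{\Delta+1}$ commutes with ReLU. It also intertwines $W/\Delta$ with the normalized adjacency matrix. ∎

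### A.3 A delay line with two channels

In §§A.3–A.5 we take $C=2$. Any further channels can be set to zero. We show how to record $D$ bits in $T=3D$ layers, independently at each of
$$M=\big\lfloor\min\{n_f,P\sqrt T\}/2800\big\rfloor \tag{8}$$
frequencies.

**Propagation.** Put $m=2T+1$. Call the elements of $\mathbb Z_m$ *positions*, and let $e_k$ be the indicator of position $k$. Let $B$ be the circulant matrix with Fourier symbol
$$1-\frac{|\theta|}\pi=\frac12+\frac4{\pi^2}\sum_{k\ge1\text{ odd}}\frac{\cos k\theta}{k^2},\qquad|\theta|\le\pi.$$
This expansion shows that $B$ is symmetric and stochastic. Its spectrum lies in $[0,1]$. The unitary matrix $U=\exp(\mathrm i\pi(I-B))$ has symbol $\exp(\mathrm i|\theta|)$, so
$$\operatorname{Re}(U^ke_0)=\tfrac12(e_k+e_{-k}). \tag{9}$$
For a word $\xi\in\{0,1\}^D$, define
$$(w_1,\dots,w_T)=(\xi_1,0,-\xi_1,\ \dots,\ \xi_D,0,-\xi_D).$$
Set $w_0=0$, $z_0=0$, and $z_t=Uz_{t-1}+w_te_0$.

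**Lemma 5.** *For $1\le t\le T$, the vector $\operatorname{Re}(Uz_{t-1})$ vanishes at position $0$ and has entries of magnitude at most $1/2$. The entries of $\operatorname{Im}z_t$ have magnitude at most $3$. Finally, $u=\operatorname{Re}z_T$ satisfies $|u|\le1$ and*
$$u(T-3i+2)=\xi_i/2\qquad\text{for }i\in[D]. \tag{10}$$

*Proof.* The claims about real parts follow from (9) and $z_t=\sum_{t'\le t}w_{t'}U^{t-t'}e_0$.

A completed triple contributes $\xi_i(U^{k+1}-U^{k-1})e_0$ to $z_t$, where $k=t-3i+1$. The imaginary part of this contribution is $\xi_iF(e_k+e_{-k})$, where $F$ has symbol
$$|\sin\theta|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2j\theta}{4j^2-1}.$$
The absolute row sums of $F$ are at most $4/\pi$, and the positions $\pm k$ are all distinct. The completed triples therefore contribute at most $4/\pi$ to any entry. The unfinished triple contributes at most one, since $U$ is unitary. ∎

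**The graph.** Fix an integer $q\ge1$, an index $j\in[M]$, and a symmetric stochastic projection $\Pi$ on $\mathbb R^{\mathbb Z_m}$. The vertex set is
$$V=\mathbb Z_m\times[q]\times\{\pm1\}^3.$$
Denote the last three coordinates by $\alpha,\beta,\gamma$. Every scalar signal is uniquely a sum $\sum_\chi\chi f_\chi$. Here $\chi$ runs over the eight monomials in $\alpha,\beta,\gamma$, and $f_\chi$ is a function on $\mathbb Z_m\times[q]$.

Let $Q_\chi$ project onto the term $\chi f_\chi$, and let $J$ average over $V$. With $B$ and $\Pi$ acting on the position, define
$$100\,S=58J+\sum_\chi a_\chi Q_\chi+B(Q_1+Q_\beta)+\Pi(Q_1+Q_{\beta\gamma}), \tag{11}$$
where
$$a_1=40,\quad a_\alpha=4,\quad a_{\alpha\beta}=100\omega_j,\quad a_\beta=8,\quad a_{\beta\gamma}=10,\quad a_\gamma=a_{\alpha\gamma}=a_{\alpha\beta\gamma}=2.$$
The matrix $\sum_\chi a_\chi Q_\chi$ is entrywise nonnegative because $a_1\ge\sum_{\chi\ne1}a_\chi$. Each $Q_1+Q_\chi$ with $\chi\ne1$ is an averaging operator. Hence $S$ is symmetric and stochastic.

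The operator $100S$ acts on the different terms as follows.

| Term | Action | Band |
|---|---|---|
| Constants | $100$ | $\{100\}$ |
| $f_1$ of mean zero | $40+B+\Pi$ | $[40,42]$ |
| $\gamma,\ \alpha\gamma,\ \alpha\beta\gamma$ | $2$ | $\{2\}$ |
| $\alpha$ | $4$ | $\{4\}$ |
| $\alpha\beta$ | $100\omega_j$ | $[6,7]$ |
| $\beta$ | $8+B$ | $[8,9]$ |
| $\beta\gamma$ | $10+\Pi$ | $\{10\},\{11\}$ |

**The writing layers.** Choose any words $\xi^1,\dots,\xi^M\in\{0,1\}^D$, and let $w^1,\dots,w^M$ be their sequences. Put $A_t=\sqrt{2T-t}$ and $\kappa=m/(m+1)$. Layer $t\in[T]$ has the following response.

| Band or node | Response |
|---|---|
| $\{100\}$ | $\operatorname{diag}(\kappa,1)$ |
| $[40,42]$ and $\{2\}$ | $\operatorname{diag}(0,1)$ |
| $\{4\}$ | $A_{t-1}^{-1}\begin{pmatrix}0&1\\0&A_t\end{pmatrix}$ |
| $\lambda=\omega_j$, for each $j\in[M]$ | $A_{t-1}^{-1}\begin{pmatrix}0&w^j_t\\0&A_t\end{pmatrix}$ |
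| $[8,9]$ | Rotation by $\pi(9-100\lambda)$ |
| $\{10\}$ and $\{11\}$ | $0$ |

Since $1+A_t^2=A_{t-1}^2$, these are ideal layers with spread $T^{-1/2}$. By (8), they meet the conditions of Lemma 4.

**Lemma 6.** *Let $g:\mathbb Z_m\times[q]\to[0,4]$. On the graph (11), form $w_t$ and $z_t$ from the word $\xi^j$, and define the two-channel signal $X_t$ by*
$$X_t^1=1+e_0+\beta\operatorname{Re}z_t+\alpha(2+w_t\beta)e_0,$$
$$X_t^2=7+\gamma g+\beta\operatorname{Im}z_t+\big(5A_0+A_t\alpha(3+2\beta)\big)e_0.$$
*Then writing layer $t$, followed by ReLU, maps $X_{t-1}$ to $X_t$. The signal $X_0$ does not depend on the words, and $\|X_0\|\le22\sqrt{|V|}$.*

*Proof.* On the $\beta$ terms, identify the two channels with real and imaginary parts. The rotation then acts as $U$.

Since $\operatorname{Im}(Uz_{t-1})=\operatorname{Im}z_t$, the second pre-activation is exactly $X_t^2$. It is nonnegative because $g\le4$, $|\operatorname{Im}z_t|\le3$ and $A_t\le A_0$.

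The mean of $X_{t-1}^1$ is $1/\kappa$. The first pre-activation is therefore
$$1+\beta\operatorname{Re}(Uz_{t-1})+\alpha(3+2w_t\beta)e_0.$$
Away from position $0$, it is positive by Lemma 5 and equals $X_t^1$. At position $0$, it equals $4+2w_t\beta>0$ for $\alpha=1$, and $-2-2w_t\beta\le0$ for $\alpha=-1$. There the ReLU returns $(1+\alpha)(2+w_t\beta)$. This equals $X_t^1$, because $\operatorname{Re}z_t(0)=w_t$.

Finally, the two channels of $X_0$ have root mean squares at most $4$ and $11+10A_0/\sqrt m\le21$. ∎

Below we take disjoint unions of the graphs (11). Each input equals $X_0/(22\sqrt{|V|})$ on one component and zero elsewhere. By positive homogeneity, all later states are scaled by the same factor. We reach depth $L$ by appending identity layers, which fix nonnegative signals.

### A.4 Proof of the lower bound in Theorem 1

We use a convex loss to distinguish codewords, in the manner of Feldman (2016).

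Take $D=\lfloor L/3\rfloor$, $q=1$, $\Pi=I$ and $g=0$. Use one component, with its input, for each $j\in[M]$. By Lemma 6, the output on input $j$ is an affine function $o_j$ of the word $\xi^j$. By (10), its affine extension to real vectors satisfies
$$\|o_j(\xi)-o_j(\xi')\|\ge\|\xi-\xi'\|_2/(44\sqrt m). \tag{12}$$

A Hamming ball of radius $D/4$ contains at most a fraction $\exp(-D/8)$ of the cube. Put $d_0=\lfloor D/8\rfloor$. Greedy selection gives words $\xi(b)$, indexed by $b\in\{0,1\}^{d_0}$, at pairwise Hamming distance at least $D/4$.

The $\ell_1$ distance from a vertex of the cube is affine on $[0,1]^D$. Each word is therefore at $\ell_1$ distance at least $D/4$ from the convex hull of the others. Its Euclidean distance from that hull is at least $\sqrt D/4$.

For $j\in[M]$ and $i\in[d_0]$, set
$$K_{j,i}=\operatorname{conv}\{o_j(\xi(b)):b_i=0\}.$$
If $b_i=0$, then $o_j(\xi(b))\in K_{j,i}$. If $b_i=1$, then (12) and $m\le7D$ show that $o_j(\xi(b))$ is at distance at least $1/(176\sqrt7)>1/500$ from $K_{j,i}$.

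Apply Lemma 4, and define
$$\ell((j,i),\hat{\mathbf y})=\tfrac14\operatorname{dist}(\hat{\mathbf y},\iota K_{j,i})^2.$$
This loss is convex and $\frac12$-smooth. It satisfies Assumption 1 because $K_{j,i}$ lies in the unit ball.

Pair input $j$ with each label $(j,i)$. The $M$ words can be chosen independently, and the error $1/L$ is at most $10^{-4}$. These examples therefore satisfy Lemma 3 with an absolute constant $\Gamma>0$. Their number is $Md_0\gtrsim L\min\{n_f,P\sqrt L\}$, which proves (4). ∎

### A.5 Proof of Theorem 2

**(I) The code.** We use the standard decoding of Reed–Muller codes along lines (see Yekhanin, 2012). Let $p$ be the least power of two that is at least $\exp\sqrt{\ln L\ln\ln L}$. Let $r$ be the largest integer with $3p^r+3\le L$. Put $D=p^r$, and identify the $D$ positions in (10) with $\mathbb F_p^r$.

Choose $\mathcal A\subset\mathbb F_p$ of size $\lceil(p-1)/r\rceil$. By interpolation, every message $\mathcal A^r\to\{0,1\}$ extends to a polynomial $f$ of total degree at most $r(|\mathcal A|-1)\le p-2$. Let $\xi$ be $f$ composed with an $\mathbb F_2$-linear map $\mathbb F_p\to\mathbb F_2$ that sends $1$ to $1$. Then $\xi$ agrees with the message on $\mathcal A^r$.

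We have $\sum_{t\in\mathbb F_p}t^k=0$ for $0\le k\le p-2$. Hence, for every point $a$ and every direction $v\ne0$,
$$\sum_{t\ne0}\xi(a+tv)\equiv\xi(a)\pmod2. \tag{13}$$

**(II) The inputs.** Use one component for each pair $(j,a)\in[M]\times\mathcal A^r$. Take $q=p/2$, and put $\eta=1/(2(p-1))$.

The lines through $a$, with $a$ removed, partition $D-1$ of the positions. Let $\Pi$ average over each such punctured line and fix all other positions. For $k\in[q]$, set $g(\cdot,k)=2+(2k-1)\eta$ on the punctured lines. Set $g=4$ elsewhere.

The number of inputs is $d=M|\mathcal A|^r\ge MD/(2r)^r$. Moreover,
$$D\gtrsim L/p,\qquad M\gtrsim\min\{n_f,P\sqrt L\}/\sqrt p,\qquad r\ln(2r)\lesssim\sqrt{\ln L\ln\ln L}.$$
So $d$ has the claimed size.

**(III) Three reading layers.** Given bits $b_{j,a}$, let $\xi^j$ encode the message $(b_{j,a})_a$. Apply the writing layers and then the following three ideal layers. Each is zero on any band not mentioned.

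The first reading layer has the response
$$\begin{pmatrix}0&0\\\kappa&0\end{pmatrix}\text{ on }\{100\},\qquad\begin{pmatrix}1&0\\0&0\end{pmatrix}\text{ on }[8,9],\qquad\begin{pmatrix}0&1\\0&0\end{pmatrix}\text{ on }\{2\}.$$
Its pre-activation on $X_T$ is $(\beta u+\gamma g,\,1)$. Since $g\ge2>|u|$, its output is $\big(\frac12(1+\gamma)(g+\beta u),\,1\big)$.

The second has the response
$$\frac18\begin{pmatrix}-2&2+\eta\\-2&2\end{pmatrix}\text{ on }\{100\},\quad\frac18\begin{pmatrix}-2&0\\-2&0\end{pmatrix}\text{ on }[40,42],\quad\frac18\begin{pmatrix}2&0\\2&0\end{pmatrix}\text{ on }\{11\}.$$
Its output is $\frac18\big((Y+\eta)_+,\,Y_+\big)$, where $Y=\beta\gamma\,\Pi u-g+2$.

The third has the response $\frac13\begin{pmatrix}1&-2\\0&0\end{pmatrix}$ on every band. Its output is $\big(\frac1{24}(\eta-|Y|)_+,\,0\big)$.

Off the punctured lines we have $Y\le-1$, so the output vanishes there. On a punctured line where $\xi^j$ has $W$ ones, (10) gives
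$$Y=\eta\big(\beta\gamma W-(2k-1)\big).$$
The first output channel is therefore $\eta/24$ when $\beta\gamma=1$ and $W=2k-1$, and zero otherwise.

By (13), $W$ is odd exactly when $b_{j,a}=1$. In that case exactly one $k\in[q]$ satisfies $W=2k-1$. After the normalization of the input, the output norm is thus $4\tau b_{j,a}$, where
$$4\tau=\frac\eta{528}\sqrt{\frac{D-1}{2mq}}\gtrsim p^{-3/2}.$$
For large $L$ we have $1/L\le\tau$, so Lemma 4 yields (5).

**(IV) Consequences.** For (a), take all targets equal to zero and apply Lemma 3 with $\Gamma=2\tau^2$.

For (b), we use the classical minimax bound for classification (Devroye & Lugosi, 1995). For any $d\ge2$ points and any algorithm, some distribution on these points with binary labels forces an expected error at least a constant times $\min\{1,\sqrt{d/N}\}$ above the Bayes error. By (5), some network realizes the Bayes classifier with margin $\tau$. Its margin error equals the Bayes error. ∎

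### A.6 Proof of Theorem 3

**Upper bound.** If $n_f\le P$, the claim follows from (3). Assume $n_f>P$, and fix $\varepsilon\le1$.

Divide $[-1,1]$ into $R=\lceil4PL/\varepsilon\rceil$ equal cells. Replace each response by the step function $h$ that takes its value at the left endpoint of each cell. This changes the output by at most $\varepsilon/2$, and $h$ has total variation at most $2P$.

Put $\Delta=1/\lceil24/\varepsilon^2\rceil$. For each layer independently, draw $\theta$ uniformly from $[0,1)$ and set
$$\tilde h=\Delta\lfloor h/\Delta+\theta\rfloor.$$
This rounding is unbiased. Since $\pm1$ are grid points,
$$\operatorname{Var}\tilde h\le\Delta(1-|h|)\le\Delta(1-h^2).$$
It follows that $\operatorname{Var}\tilde h\le2\Delta(1-\mathbb E[\tilde h^2])$. By Lemma 2(b), the mean squared error is at most $\varepsilon^2/12$.

Describe $\tilde h/\Delta$ by its first value and its successive increments. For real $a,a'$, we have $\mathbb E|\lfloor a+\theta\rfloor-\lfloor a'+\theta\rfloor|=|a-a'|$. The whole network is therefore described by a vector in $\mathbb Z^{LR}$ whose expected $\ell_1$ norm is at most $3PL/\Delta$.

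By Markov's inequality, some outcome has $L^2(\nu)$ error at most $\varepsilon/2$ and $\ell_1$ norm at most $W=\lceil9PL/\Delta\rceil$. Since $2LR/W\le L$, the number of such vectors is at most
$$\binom{2LR+W}{W}\le\big(e(1+L)\big)^W.$$
Hence $\ln\mathcal N(\varepsilon)\lesssim PL\ln(2L)/\varepsilon^2$.

Use this estimate in (6) for $\varepsilon\ge L^{-1/2}$. For smaller $\varepsilon$, use (7) with $n_{\rm eff}\le P\sqrt L$. The two parts of the integral are $O(\sqrt{PL}\ln^{3/2}(2L))$ and $O(\sqrt{PL})$, respectively.

**Lower bound.** Let $n=2^k\ge4$ be the least power of two with $2^{n-1}/n>L$. Put $r=n-1$, so that $r=O(\ln L)$. Take $M=\lfloor\bar P/2800\rfloor$. By hypothesis, $M\ge r^2$.

Form $\lfloor M/r\rfloor$ disjoint blocks of $r$ consecutive nodes among $\omega_1,\dots,\omega_M$. For block $j$, define a matrix $S_j$ on $\mathbb Z_2^k$. It has eigenvalue one on constants, and its eigenvalues $\lambda_\chi$ on the $r$ nontrivial characters $\chi$ are the nodes of the block. Its entries are
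$$S_j(v,v')=\frac1n\Big(1+\sum_\chi\lambda_\chi\,\chi(v+v')\Big).$$
The diagonal entries are positive. For $v\ne v'$ we have $\sum_\chi\chi(v+v')=-1$, so the bracket is at least $1-0.07-r^2/(100M)>0$. Thus $S_j$ is symmetric and stochastic. Take the disjoint union of these graphs.

For $s\in\{\pm1\}^r$, define the signal
$$x_s=(r-2)-\sum_\chi s_\chi\chi.$$
Its squared norm is $n((r-2)^2+r)\le n^3$, independently of $s$.

Let $\mathcal W=\{(\chi(v))_\chi:v\in\mathbb Z_2^k\}$, a subgroup of $\{\pm1\}^r$ of order $n$. The sum $\sum_\chi s_\chi\chi(v)$ is either $r$ or at most $r-2$. Therefore $x_s\ge0$ when $s\notin\mathcal W$, while $x_s$ has an entry equal to $-2$ when $s\in\mathcal W$.

Choose $s^1,\dots,s^L$ in distinct nontrivial cosets of $\mathcal W$. Input $(j,t)$ is $n^{-3/2}x_{s^t}$ on component $j$ and zero elsewhere.

Given bits $b_{j,l}$, put $a^{j,l}=s^l$ if $b_{j,l}=1$, and $a^{j,l}=\mathbf 1$ otherwise. Also put $a^{j,0}=\mathbf 1$. Layer $l$ fixes constants and multiplies the character $\chi$ on component $j$ by $a^{j,l}_\chi a^{j,l-1}_\chi$. Setting its response to zero at all unused nodes and bands makes it an ideal layer with spread one.

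Until a negative entry occurs, the pre-activation of input $(j,t)$ in layer $l$ is $n^{-3/2}x_{s^ta^{j,l}}$. The product $s^ta^{j,l}$ lies in $\mathcal W$ exactly when $l=t$ and $b_{j,t}=1$. So if $b_{j,t}=0$, the norm is preserved through all layers. If $b_{j,t}=1$, the squared norm drops by at least $4/n^3$ in layer $t$, and later layers cannot increase it.

Apply Lemma 4, and take the squared loss with zero targets. After complementing the bits, Lemma 3 applies with $\Gamma=1/(2n^3)$ and
$$d=L\lfloor M/r\rfloor\gtrsim L\bar P/\ln L.$$
This proves the lower bound. ∎
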